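\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand\U{\mathcal{U}}
\newcommand\I{\mathcal{I}}
\newcommand\CC{\mathcal{C}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Sparse Weights for Frame Independent Sampling]{Sparse Weights for Frame Independent Sampling from Well-Conditioned Fourier Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Frame independent sampling attains the smallest possible quasi-optimality constant by weighting a least squares fit with the inverse Gram matrix. We ask how sparse the weight can be if a factor $1+\eps$ may be lost. For $m$ exponentials on an interval whose Gram matrix has bounded condition number, $O(\eps^{-1}m\log^2m)$ nonzero entries suffice for all reconstruction spaces at once. This order is optimal for $m^{-\alpha}\leq\eps\leq\eps_0$ under an irregularity condition on the frequencies, which holds with high probability for random jitter below $1/4$. The lower bound persists when the weight is tailored to a typical reconstruction space of dimension $\lfloor m/2\rfloor$. For periodic frequencies at the Nyquist rate we also compute the exact limiting factor, in the worst case over reconstruction spaces, that is lost by weights of large fixed bandwidth. Weights with $o(m\log^2m)$ entries in arbitrary positions do no better.
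\end{abstract}

\maketitle

\section{Introduction}
Let $f$ be an element of a Hilbert space $H$, of which only the measurements $\langle f,u_1\rangle,\dots,\langle f,u_m\rangle$ are known. We look for an approximation of $f$ in a reconstruction space $G$ by a weighted least squares fit, where the weight is a positive definite $m\times m$ matrix $W$.

The choice $W=I$ is generalized sampling \cite{AHP}. If $W$ is the inverse of the Gram matrix of the vectors $u_j$, one obtains the \textit{frame independent sampling} of Berger and Gr\"ochenig \cite{BG}. They proved that no method has a smaller quasi-optimality constant. The price is a weight that in general has $m^2$ nonzero entries instead of $m$. We study how far this price can be lowered.

An example shows what to expect. Let $H=L^2(-\frac12,\frac12)$, let $m$ be large and even, and let
\[
u_j(x)=e^{2\pi i\lambda_jx},\qquad \lambda_j=j+\tfrac14(-1)^j,\qquad j=1,\dots,m.
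\]
We rate a weight by the factor that it loses against frame independent sampling for the worst $G$. Generalized sampling loses a factor close to $\sqrt2$. Weights of large fixed bandwidth bring this factor arbitrarily close to $\sqrt{3/2}$. Then the improvement stops: neither a bandwidth $o(m)$ nor $o(m\log^2m)$ entries in arbitrary positions give a smaller limit. With a large multiple of $m\log^2m$ suitably placed entries, however, the factor is close to one.

The order $m\log^2m$ is not special to this example. For every family of exponentials with bounded condition number, $O(\eps^{-1}m\log^2m)$ entries give the factor $1+\eps$ (Theorem \ref{upper}). If the frequencies are irregular in the sense of \eqref{irr} below and $m^{-\alpha}\leq\eps\leq\eps_0$, this many entries are also necessary (Theorem \ref{lower}). The number $\sqrt{3/2}$ is an instance of a formula for all periodic frequency sets at the Nyquist rate (Theorem \ref{plateau}).

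These results count the entries of a single weight matrix. They do not bound the cost of algorithms that use products of matrices, such as the multipole method of \cite{DR}. They also give no information about sets that oversample by a fixed factor, because the condition number of their Gram matrices is unbounded.

\section{Sparsity and quasi-optimality}
Let $H$ be an infinite dimensional complex Hilbert space and let $u_1,\dots,u_m$, $m\geq2$, be linearly independent vectors in $H$. Their span is the \textit{sampling space} $U$. We write $\U c=\sum_jc_ju_j$ for the synthesis operator, so that $\U^*f$ is the vector of measurements, and we set
\[
K=\U^*\U,\qquad X=K^{-1}.
\]
The smallest and the largest eigenvalue of the Gram matrix $K$ are the frame bounds $A$ and $B$. Throughout, $\kappa$ is a number with $B/A\leq\kappa$.

A \textit{reconstruction space} is a subspace $G\neq\{0\}$ of $H$ with
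\[
\cos(\varphi_{GU}):=\inf\{\|P_Ug\|:g\in G,\ \|g\|=1\}>0,
\]
where $P_U$ is the orthogonal projection onto $U$. Such a space has dimension at most $m$.

\begin{defi}
A \textit{weight} is a Hermitian positive definite $m\times m$ matrix $W$. We denote the number of its nonzero entries by $\#W$. Its \textit{bandwidth} is $\max\{|j-k|:W_{jk}\neq0\}$. The associated reconstruction is
\[
F_{W,G}f=\underset{g\in G}{\textnormal{arg\,min}}\ \|W^{1/2}(\U^*f-\U^*g)\|.
\]
\end{defi}

As in \cite{AHP,BG}, the quasi-optimality constant $\mu(F)$ and the stability constant $\eta(F)$ are the smallest numbers for which
\[
\|f-Ff\|\leq\mu(F)\|f-P_Gf\|\quad\text{and}\quad\|Ff\|\leq\eta(F)\|\U^*f\|
\]
hold for all $f\in H$. By \cite[Theorems 2.6--2.8]{BG}, the operator $F_{X,G}$ is frame independent sampling, $\mu(F_{X,G})=1/\cos(\varphi_{GU})$, and no reconstruction from $\U^*f$ has a smaller quasi-optimality constant. This suggests the following quantity.

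\begin{defi}
The \textit{loss} of a weight $W$ is
\[
L(W)=\sup_G\ \mu(F_{W,G})\cos(\varphi_{GU}),
\]
where $G$ runs through all reconstruction spaces.
\end{defi}

Thus $L(W)\geq1$ and $L(X)=1$. In the three main theorems,
\begin{equation}\label{fourier}
H=L^2(-\tfrac12,\tfrac12),\qquad u_j(x)=e^{2\pi i\lambda_jx},\qquad\Lambda=\{\lambda_1<\dots<\lambda_m\}\subset\mathbb R.
\end{equation}

\begin{thm}\label{upper}
There is an absolute constant $C$ such that, for every $\Lambda$ with $B/A\leq\kappa$ and every $0<\eps\leq1$, there exists a weight $W$ with
\[
L(W)\leq1+\eps\qquad\text{and}\qquad\#W\leq C\kappa^2\,\frac{m\log^2(\kappa m)}{\eps}.
\]
For every reconstruction space $G$ this weight also satisfies
\[
\eta(F_{W,G})\leq\frac{1+\eps}{\sqrt A\cos(\varphi_{GU})}.
\]
\end{thm}

The last estimate is the stability bound of \cite[Theorem 7.4]{BG}, up to the factor $1+\eps$.

If all differences $\lambda_j-\lambda_k$ are integers, then $K=I$ and a diagonal weight is optimal. A lower bound therefore needs an assumption on the frequencies. We use
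\begin{equation}\label{irr}
\I(\Lambda):=\sum_{j\neq k}\frac{\sin^2\pi(\lambda_j-\lambda_k)}{|\lambda_j-\lambda_k|}\geq\gamma\,m\log m.
\end{equation}
Section \ref{comparison} verifies this condition for randomly jittered, periodic and undersampled equispaced frequencies.

\begin{thm}\label{lower}
For all $\kappa\geq1$ and $\gamma>0$ there are positive constants $c$, $\alpha$, $\eps_0$ and $m_0$ with the following property. Assume that $m\geq m_0$, that $B/A\leq\kappa$, that \eqref{irr} holds, and that $m^{-\alpha}\leq\eps\leq\eps_0$. Let $G$ be a uniformly distributed random subspace of $U$ of dimension $\lfloor m/2\rfloor$. Then, with probability at least $1-e^{-m}$, every weight $W$ with $\mu(F_{W,G})\leq1+\eps$ satisfies
\begin{equation}\label{count}
\#W\geq c\,\frac{m\log^2m}{\eps}.
\end{equation}
In particular, \eqref{count} holds for every weight with $L(W)\leq1+\eps$.
\end{thm}

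Here $\cos(\varphi_{GU})=1$, so frame independent sampling is the orthogonal projection $P_G$. The weight in Theorem \ref{lower} may depend on $G$, and its condition number is not restricted. Some assumption on $G$ is needed, since for $G=U$ every weight yields $P_G$.

For the third theorem we fix an integer $r\geq2$ and real numbers $\tau_1<\dots<\tau_r<\tau_1+r$. We consider the periodic sets
\begin{equation}\label{periodic}
\Lambda_n=\{\tau_\nu+rl:1\leq\nu\leq r,\ 0\leq l<n\},\qquad m=rn.
\end{equation}
With $\zeta_\nu=e^{2\pi i\tau_\nu/r}$ we define numbers $p_k$ and $\mu_*$ by
\begin{equation}\label{mustar}
\prod_{\nu=1}^r(z-\zeta_\nu)=\sum_{k=0}^rp_kz^k,\qquad
\mu_*=\Big(1+\frac14\sum_{k=1}^{r-1}|p_k|^2\Big)^{1/2}.
\end{equation}
Note that $\mu_*=1$ if and only if consecutive frequencies have distance one.

\begin{thm}\label{plateau}
For every $\eps>0$ there are positive constants $R$, $c$ and $n_0$, depending on $\eps$ and $\tau_1,\dots,\tau_r$, such that the following holds for the frequencies $\Lambda_n$.
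\begin{enumerate}
\item For every $n$ there is a weight of bandwidth at most $R$ with $L(W)\leq\mu_*+\eps$.
\item If $n\geq n_0$ and $L(W)\leq\mu_*-\eps$, then $\#W\geq c\,m\log^2m$, and the bandwidth of $W$ is at least $c\,m$.
\end{enumerate}
\end{thm}

Suppose that $N=N(m)$ entries are allowed for the sets $\Lambda_n$. By Theorem \ref{plateau}, the smallest loss tends to $\mu_*$ whenever $N/m\to\infty$ and $N=o(m\log^2m)$. By Theorem \ref{upper} and Lemma \ref{symbol}, it tends to $1$ whenever $N/(m\log^2m)\to\infty$.

Several classes of weights have been used for nonuniform Fourier samples. Diagonal weights are treated in \cite{FGS,AGH}, and a first order obstruction to diagonal reweighting of perturbed grids appears in \cite{WA}. Gelb and Song \cite{GS} use banded matrices. Their approach and that of \cite{BG} are named side by side in \cite[Remark 3.4]{AGH} as alternatives to diagonal weights. The regularized inverses of \cite{BGM} connect $I$ with $X$, but are dense in general. Sharp unweighted bounds for two-valued jitter are given in \cite{VS}. We are not aware of earlier matching bounds for the number of entries, or of the formula \eqref{mustar}.

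The upper bound rests on the sparsification theorem of Batson, Spielman and Srivastava \cite{BSS}. The lower bounds compare the $\ell^1$ and the $\ell^2$ norm of the entries of $W$. This ratio is familiar from entrywise matrix sampling, see \cite{BKKS}. Other borrowed ideas are credited where they occur.

\section{Weights and their spectra}
In this section the vectors $u_j$ are arbitrary. For a matrix $Z$ we write $\|Z\|$ for the operator norm, $\|Z\|_{\tr}$ for the trace norm and $|Z|_p$ for the $\ell^p$ norm of its entries. The matrix with entries $|Z_{jk}|$ is denoted by $\abs Z$.

The first lemma is a form of the Kantorovich inequality.

\begin{lem}\label{loss}
Let $a$ and $b$ be the smallest and the largest eigenvalue of $WK$, that is, the best constants in $aX\leq W\leq bX$. Then
\[
L(W)=\frac{a+b}{2\sqrt{ab}}.
\]
Moreover, $\eta(F_{W,G})\leq\mu(F_{W,G})/\sqrt A$ for every $G$.
\end{lem}

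\begin{proof}
Let $M=\U W\U^*$. Since $M\U=\U WK$, the restriction of $M$ to $U$ has the same eigenvalues as $WK$. By the normal equations, $F=F_{W,G}$ is the projection onto $G$ with kernel $M(G)^\perp$. Hence
\[
\mu(F)=\|F\|=1/\cos(\varphi_{G\,M(G)})
\]
by \cite[Corollary 3.5]{AHP}.

Let $0\neq g\in G$ and $v=P_Ug$. Since $(M-a)(b-M)\geq0$ on $U$,
\[
(a+b)\langle Mv,v\rangle\geq\|Mv\|^2+ab\|v\|^2\geq2\sqrt{ab}\,\|Mv\|\|v\|.
\]
Consequently
\[
\|P_{M(G)}g\|\geq\frac{\langle Mg,g\rangle}{\|Mg\|}=\frac{\langle Mv,v\rangle}{\|Mv\|}\geq\frac{2\sqrt{ab}}{a+b}\cos(\varphi_{GU})\|g\|.
\]
This is the upper bound for $L(W)$. Equality holds when $G$ is spanned by $\sqrt b\,v_a+\sqrt a\,v_b$, where $v_a,v_b\in U$ are unit eigenvectors of $M$ for $a$ and $b$. (If $a=b$, take any line in $U$.)

Finally, $\|Ff\|=\|FP_Uf\|\leq\mu(F)\|P_Uf\|\leq\mu(F)A^{-1/2}\|\U^*f\|$.
\end{proof}

The next statement is \cite[Theorem 3.1]{BSS}, after a change of variables and a rescaling.

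\begin{thm}\label{bss}
Let $S=\sum_ix_ix_i^T$ be a finite sum with $x_i\in\mathbb R^m$, and let $0<\theta<1$. There are numbers $s_i\geq0$, at most $\lceil m/\theta^2\rceil$ of them nonzero, such that
\[
(1-\theta)^2S\leq\sum_is_ix_ix_i^T\leq(1+\theta)^2S.
\]
\end{thm}

We apply it to $X$ by the standard device of passing to a scaled diagonally dominant matrix.

\begin{lem}\label{sparsify}
If $K$ is real and $0<\eps\leq1$, there is a weight $W$ with $L(W)\leq1+\eps$ and $\#W\leq900\,B^2\|\abs X\|^2\,m/\eps$.
\end{lem}

\begin{proof}
Set $\Gamma=2\|\abs X\|$ and $v=\sum_{n\geq0}\Gamma^{-n}(\abs X)^n(1,\dots,1)^T$. The entries of $v$ are positive, and $(\abs X)v\leq\Gamma v$ entrywise. With the standard basis vectors $e_j$, define
\[
x_{jk}=|X_{jk}|^{1/2}\Big(\sqrt{v_k/v_j}\,e_j+\sgn(X_{jk})\sqrt{v_j/v_k}\,e_k\Big),\qquad j<k,
\]
and $S=\sum_{j<k}x_{jk}x_{jk}^T$. The matrices $S$ and $X$ agree off the diagonal, and
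\[
0\leq S_{jj}=\sum_{k\neq j}|X_{jk}|v_k/v_j\leq\Gamma.
\]
Hence $\|S\|\leq2\Gamma$.

Let $\rho=\sqrt{\eps/2}$ and $\theta=\rho/(6B\Gamma)$. Then
\[
\theta^{-2}=288B^2\|\abs X\|^2/\eps\geq288.
\]
Let $S'$ be the sum provided by Theorem \ref{bss}, and put $W=X+S'-S$. Since $X-S$ is diagonal,
\[
\#W\leq m+2\lceil m/\theta^2\rceil\leq3m/\theta^2.
\]
Furthermore $\|K^{1/2}WK^{1/2}-I\|\leq3\theta B\|S\|\leq\rho<1$. Thus $W$ is a weight, and Lemma \ref{loss} gives $L(W)\leq(1-\rho^2)^{-1/2}\leq1+\eps$.
\end{proof}

For weights that depend on $G$ we need two known results. The first is the Warren and Pollack--Roy bound, see \cite[Theorem 6.2.1]{Mat}. For the second see \cite[Theorem 5.17]{Mec}.

\begin{thm}\label{warren}
Let $n\geq d\geq2$. The sign vector in $\{-1,0,1\}^n$ of $n$ real polynomials of degree at most $D$ takes at most $(50Dn/d)^d$ values on $\mathbb R^d$.
\end{thm}

\begin{thm}\label{conc}
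There is an absolute constant $c>0$ such that, for $m\geq3$, every real function $\xi$ on the group of unitary $m\times m$ matrices that is $1$-Lipschitz for $|\cdot|_2$ satisfies
\[
\mathbb P(|\xi-\mathbb E\xi|\geq t)\leq2e^{-cmt^2},\qquad t>0,
\]
with respect to Haar measure.
\end{thm}

The following lemma says that a sparse weight which is good for one typical space $G$ is close to a multiple of $X$, apart from a term of small rank.

\begin{lem}\label{generic}
There is an absolute constant $C$ with the following property. Let $N\geq m$ be an integer, let $m^{-2}\leq\eps\leq2^{-14}$, and let $G$ be a uniformly distributed subspace of $U$ of dimension $\lfloor m/2\rfloor$. With probability at least $1-e^{-m}$, every weight $W$ with $\#W\leq N$ and $\mu(F_{W,G})\leq1+\eps$ can be rescaled so that all but at most $CN\log m/m$ eigenvalues of $WK$ lie in $[1-64\sqrt\eps,1+64\sqrt\eps]$.
\end{lem}

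\begin{proof}
We identify $\mathbb C^m$ with $U$ by the isometry $\U K^{-1/2}$. Then $\U W\U^*$ becomes $M=K^{1/2}WK^{1/2}$. Write $P=P_G$ and $\rho=2\sqrt\eps$, so that $2/m\leq\rho\leq1/64$.

For $x\in\{1,1-32\rho\}$ we define two continuous functions on $[0,\infty)$. The function $\phi_-$ equals $1$ on $[0,x]$ and $0$ on $[x+\rho,\infty)$. The function $\phi_+$ equals $0$ on $[0,x+31\rho]$ and $1$ on $[x+32\rho,\infty)$. Both are linear in between. Put
\[
a_\pm=|\phi_\pm(M)|_2,\qquad\xi=|\phi_+(M)P\phi_-(M)|_2.
\]

(1.) \textit{If $\mu(F_{W,G})\leq1+\eps$, then}
\begin{equation}\label{xiup}
\xi\leq\tfrac1{12}\min(a_+,a_-).
\end{equation}
Let $F$ be the restriction of $F_{W,G}$ to $U$ and let $E=F-P$. Since $EP=0$ and $\|f-Ff\|^2=\|f-Pf\|^2+\|Ef\|^2$, we have
\[
\|E\|^2\leq(1+\eps)^2-1\leq\rho^2.
\]
The normal equations give $F^*M=F^*MF=MF$, that is,
\[
MP-PM=E^*M-ME.
\]
Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $M$ for $[0,x+\rho]$ and $[x+31\rho,\infty)$, and let $Z=\Pi_+P\Pi_-$. Then
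\[
Z=M^{-1}ZM+\Pi_+M^{-1}E^*M\Pi_--\Pi_+E\Pi_-.
\]
With $q=(x+\rho)/(x+31\rho)$ this yields $\|Z\|\leq q\|Z\|+q\rho+\rho$. Hence
\[
\|Z\|\leq\frac{2x+32\rho}{30}\leq\frac1{12}.
\]
Since $\xi=|\phi_+(M)Z\phi_-(M)|_2$, we obtain \eqref{xiup}.

(2.) \textit{A lower bound for a fixed weight.} If $v,v'$ are orthonormal and $n=\lfloor m/2\rfloor$, then
\[
\mathbb E|\langle Pv,v'\rangle|^2=\frac{n(m-n)}{m(m^2-1)}\geq\frac1{4m}.
\]
We expand $\xi^2$ in an eigenbasis of $M$ and use $\phi_+\phi_-=0$. This gives $\mathbb E\xi^2\geq a_+^2a_-^2/(4m)$.

Write $P=OP_0O^*$ with a fixed projection $P_0$ and a Haar distributed unitary $O$. Then $\xi$ is a $2$-Lipschitz function of $O$. By Theorem \ref{conc} its variance is $O(1/m)$, so $\mathbb E\xi\geq(\mathbb E\xi^2)^{1/2}-O(m^{-1/2})$. For $t$ larger than an absolute constant it follows that
\begin{equation}\label{fixed}
\mathbb P\Big(\xi<\frac{a_+a_-}{2\sqrt m}-\frac t2\Big)\leq2e^{-c'mt^2},
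\end{equation}
with an absolute constant $c'>0$.

(3.) \textit{All sparse weights at once.} There are at most $m^{3N}$ possible supports. A Hermitian matrix with a given support is described by $d$ real parameters, where $m\leq d\leq\min(N,m^2)$.

The real and imaginary parts of the entries of $(I+M)^{-1}$ lie in $[-1,1]$. Each of them has the form $h/\det(I+M)$, where $h$ and $\det(I+M)$ are real polynomials of degree at most $m$ in the parameters. The determinant is positive for every weight.

We call two weights equivalent if they have the same support and give the same signs to all polynomials
\[
h-km^{-3}\det(I+M),\qquad k\in\mathbb Z,\ |k|\leq m^3.
\]
There are $2m^2(2m^3+1)$ such polynomials. By Theorem \ref{warren} the number of equivalence classes is at most $m^{C'N}$, with $C'$ absolute.

For equivalent weights, the matrices $(I+M)^{-1}$ differ by at most $\sqrt2\,m^{-2}$ in $|\cdot|_2$. The functions $y\mapsto\phi_\pm(1/y-1)$ have Lipschitz constant at most $9/\rho$ on $(0,1]$. A Lipschitz function keeps its constant for $|\cdot|_2$ when it is applied to Hermitian matrices, as one sees by expanding in the two eigenbases. Hence the matrices $\phi_\pm(M)$ differ by at most $13/m$ in $|\cdot|_2$. Since $a_\pm\leq\sqrt m$, the quantity $\xi-a_+a_-/(2\sqrt m)$ varies by at most $39/m$ within a class, for every $P$.

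Let $t=C''(N\log m/m)^{1/2}$ with a large absolute constant $C''$. We apply \eqref{fixed} to one member of each class and to both values of $x$. With probability at least $1-e^{-m}$,
\begin{equation}\label{xilow}
\xi\geq\frac{a_+a_-}{2\sqrt m}-t
\end{equation}
then holds for all weights with $\#W\leq N$ and for both values of $x$.

(4.) \textit{Conclusion.} We rescale $W$ so that $1$ is a median of the eigenvalues of $M$. For $x=1$ we have $a_-\geq\sqrt{m/2}$. By \eqref{xiup} and \eqref{xilow}, $a_+/\sqrt8-t\leq a_+/12$, and so $a_+\leq4t$. Thus at most $16t^2$ eigenvalues exceed $1+32\rho$.

For $x=1-32\rho$ we have $a_+\geq\sqrt{m/2}$ and obtain $a_-\leq4t$ in the same way. Thus at most $16t^2$ eigenvalues are smaller than $1-32\rho$.
\end{proof}

\section{Exponentials and the inverse Gram matrix}
From now on the vectors $u_j$ are given by \eqref{fourier}. Then $K_{jk}=\sinc(\lambda_j-\lambda_k)$, where $\sinc x=\sin(\pi x)/(\pi x)$. In particular $K$ is real, $A\leq1\leq B$, and $\|X\|=1/A\leq\kappa$.

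The first lemma records the displacement structure of $K$. It is classical that this structure passes to the inverse, see \cite{HR}.

\begin{lem}\label{disp}
We have $|\lambda_j-\lambda_k|\geq|j-k|/(2\kappa)$. Moreover, there is a vector $z\in\mathbb C^m$ with $\|z\|^2\leq m/A^2$ and
\begin{equation}\label{cauchy}
(\lambda_j-\lambda_k)X_{jk}=-\frac1\pi\im(z_j\overline{z_k}).
\end{equation}
\end{lem}

\begin{proof}
Let $h=\lambda_{j+1}-\lambda_j$. The corresponding $2\times2$ submatrix of $K$ shows that $A\leq1-\sinc h\leq\pi^2h^2/6$. Hence $h\geq\sqrt A/2\geq1/(2\kappa)$.

Let $D$ be the diagonal matrix with entries $\lambda_j$, and let $y_j=e^{\pi i\lambda_j}$. The entries of $DK-KD$ are $\pi^{-1}\im(y_j\overline{y_k})$. Since $X$ is real and symmetric and $DX-XD=-X(DK-KD)X$, the vector $z=Xy$ satisfies \eqref{cauchy}.
\end{proof}

\begin{lem}\label{absnorm}
There is an absolute constant $C$ such that
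\[
\|\abs X\|\leq CA^{-1}\log(\kappa m).
\]
\end{lem}

\begin{proof}
For $h>0$ let $X^{(h)}$ be the part of $\abs X$ with $h\leq|\lambda_j-\lambda_k|<2h$. Consider the index sets
\[
J_n=\{j:2nh\leq\lambda_j<2nh+4h\},\qquad n\in\mathbb Z.
\]
Each index lies in two of them, and each pair $(j,k)$ that occurs in $X^{(h)}$ lies in some $J_n\times J_n$.

By \eqref{cauchy}, the matrix $((\lambda_j-\lambda_k)X_{jk})_{j,k\in J_n}$ has rank at most two. It is the commutator of a submatrix of $X$ with the diagonal matrix with entries $\lambda_j-(2n+2)h$. Hence its operator norm is at most $4h/A$, and its $|\cdot|_2$ norm is at most $4\sqrt2\,h/A$.

Therefore the submatrix of $X^{(h)}$ on $J_n\times J_n$ has norm at most $4\sqrt2/A$. For a vector $x$ with nonnegative entries we obtain
\[
\langle X^{(h)}x,x\rangle\leq\frac{4\sqrt2}A\sum_n\sum_{j\in J_n}x_j^2=\frac{8\sqrt2}A\|x\|^2.
\]
Since $X^{(h)}$ is symmetric with nonnegative entries, $\|X^{(h)}\|\leq8\sqrt2/A$.

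By Lemma \ref{disp}, all off-diagonal entries with $|\lambda_j-\lambda_k|\leq\kappa m$ are covered by at most $1+\log_2(2\kappa^2m)$ dyadic values of $h$. The other off-diagonal entries are bounded by $|z_j||z_k|/(\pi\kappa m)$, so they form a matrix of norm at most $1/(\pi\kappa A^2)\leq1/A$. The diagonal also has norm at most $1/A$.
\end{proof}

Next we show that the entries of $X$ cannot be much smaller than this. We measure off-diagonal decay by smoothness under modulation, an idea that we take from the theory of inverse-closed matrix algebras \cite{GK}. For $p\geq1$ set
\[
S_p(Z)=\sum_{j\neq k}|Z_{jk}|^p|\lambda_j-\lambda_k|^{p-1}.
\]
In particular $S_2(K)=\I(\Lambda)/\pi^2$.

\begin{lem}\label{ellone}
We have $S_2(X)\leq\kappa^4S_2(K)$, and
\[
\sum_{j\neq k}|X_{jk}|\geq c_\kappa\,\I(\Lambda),
\]
where $c_\kappa>0$ depends only on $\kappa$.
\end{lem}

\begin{proof}
We first bound $K$ on $\ell^{3/2}$. Let
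\[
(T\psi)_j=\int_{\mathbb R}\psi(x)\sinc(x-\lambda_j)\,dx.
\]
For $1<p<\infty$, convolution with $\sinc$ is bounded on $L^p(\mathbb R)$ by the theorem of M.~Riesz. By the Plancherel--P\'olya inequality \cite[Chapter 2]{You}, the restriction of an $L^p$ function of exponential type $\pi$ to a separated set is bounded in $\ell^p$, with a constant that depends only on $p$ and on the separation. In view of Lemma \ref{disp}, the norm of $T:L^p\to\ell^p$ is bounded in terms of $p$ and $\kappa$. We use this for $p=3/2$ and $p=3$. Since $K=TT^*$, the norm of $K$ on $\ell^{3/2}$ is at most a constant $C_\kappa$.

For a matrix $Z$ let $Z_t$ be the matrix with entries $e^{it(\lambda_j-\lambda_k)}Z_{jk}$. It arises from $Z$ by conjugation with a diagonal unitary matrix. For $p>1$ a change of variables gives
\begin{equation}\label{besov}
\int_0^\infty|Z_t-Z|_p^p\,\frac{dt}{t^p}=S_p(Z)\int_0^\infty|e^{it}-1|^p\,\frac{dt}{t^p},
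\end{equation}
and the last integral is finite and positive. The identities
\[
X_t-X=X_t(K-K_t)X,\qquad K_t-K=K_t(X-X_t)K
\]
and the symmetry of $K$ imply
\[
|X_t-X|_2\leq\kappa^2|K_t-K|_2,\qquad|K_t-K|_{3/2}\leq C_\kappa^2|X_t-X|_{3/2}.
\]
By \eqref{besov}, $S_2(X)\leq\kappa^4S_2(K)$ and $S_{3/2}(K)\leq C_\kappa^3S_{3/2}(X)$.

Since $|K_{jk}||\lambda_j-\lambda_k|\leq1$, we have $S_2(K)\leq S_{3/2}(K)$. The Cauchy--Schwarz inequality gives $S_{3/2}(X)^2\leq S_1(X)S_2(X)$. Altogether
\[
S_2(K)^2\leq C_\kappa^6\,S_1(X)S_2(X)\leq C_\kappa^6\kappa^4\,S_1(X)S_2(K),
\]
which proves the second assertion.
\end{proof}

\begin{lem}\label{test}
Assume \eqref{irr}. There are constants $c_1>0$, $0<\beta<1/4$ and $m_1$, depending only on $\kappa$ and $\gamma$, such that the following holds for $m\geq m_1$. Let
\[
\Omega=\{(j,k):m^\beta<|j-k|\leq m^{1-\beta}\}.
\]
There is a real matrix $Y$, supported on $\Omega$ and with $|Y_{jk}|\leq1$, such that
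\[
\sum_{j,k}X_{jk}Y_{jk}\geq c_1m\log m\qquad\text{and}\qquad\|Y\|_{\tr}\leq Cm\log m,
\]
with $C$ absolute. Moreover, $\sum_\Omega|X_{jk}|^2\leq m^{1-\beta/2}$.
\end{lem}

\begin{proof}
Write $z_j=|z_j|\omega_j$ with $|\omega_j|=1$. For $j\neq k$ put
\[
q_{jk}=\frac{|z_j||z_k|}{\pi|\lambda_j-\lambda_k|},\qquad s_{jk}=\im(\omega_j\overline{\omega_k}).
\]
Then $X_{jk}=-\sgn(j-k)q_{jk}s_{jk}$. By Lemma \ref{disp}, for every $n\geq1$,
\begin{equation}\label{diagsum}
\sum_{|j-k|=n}q_{jk}\leq\frac{4\kappa\|z\|^2}{\pi n}\leq\frac{2\kappa^3m}n.
\end{equation}
We combine the Cauchy--Schwarz inequality, Lemma \ref{ellone} and \eqref{diagsum}:
\[
\sum_{j\neq k}q_{jk}s_{jk}^2\geq\frac{\big(\sum_{j\neq k}|X_{jk}|\big)^2}{\sum_{j\neq k}q_{jk}}\geq\frac{(c_\kappa\gamma m\log m)^2}{2\kappa^3m(1+\log m)}\geq2c_1m\log m
\]
for a suitable $c_1>0$. By \eqref{diagsum}, the pairs outside $\Omega$ contribute at most $4\kappa^3m(1+\beta\log m)$ to the left side. This is at most $c_1m\log m$ if $\beta$ is small and $m$ is large. Hence the matrix with entries
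\[
Y_{jk}=-\sgn(j-k)s_{jk}\quad\text{on }\Omega,
\]
and zero elsewhere, satisfies the first inequality.

Let $\Sigma$ be the matrix with entries $\sgn(j-k)$ on $\Omega$ and zero elsewhere. Since $s_{jk}=(\omega_j\overline{\omega_k}-\overline{\omega_j}\omega_k)/(2i)$, we have $\|Y\|_{\tr}\leq\|\Sigma\|_{\tr}$. Furthermore
\[
\Sigma_{jk}=\int_0^1\psi(t)e^{-2\pi i(j-k)t}dt,\qquad\psi(t)=\sum_{m^\beta<|n|\leq m^{1-\beta}}\sgn(n)e^{2\pi int},
\]
and $|\psi(t)|\leq2\min(m,1/|\sin\pi t|)$. The matrix $(e^{-2\pi i(j-k)t})_{j,k}$ has rank one and trace norm $m$. Thus
\[
\|\Sigma\|_{\tr}\leq m\int_0^1|\psi(t)|\,dt\leq Cm\log m.
\]

Finally, Lemma \ref{disp} gives $\I(\Lambda)\leq4\kappa m(1+\log m)$. Together with Lemma \ref{ellone} this yields
\[
\sum_\Omega|X_{jk}|^2\leq2\kappa m^{-\beta}S_2(X)\leq\kappa^6m^{1-\beta}(1+\log m),
\]
which is at most $m^{1-\beta/2}$ for large $m$.
\end{proof}

We turn to the periodic sets \eqref{periodic}. Here it is convenient to translate the interval to $(0,1)$. This multiplies each $u_j$ by a constant of modulus one. If the weights are conjugated by the same diagonal unitary matrix as $K$, their supports and losses do not change.

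We write a coefficient vector as $x=(x_l)_{0\leq l<n}$ with $x_l\in\mathbb C^r$, and set $\hat x(t)=\sum_lx_le^{2\pi ilt}$. For a bounded $1$-periodic function $\Phi$ with values in the Hermitian $r\times r$ matrices, the block Toeplitz matrix $T_n(\Phi)$ is defined by
\[
\langle T_n(\Phi)x,x\rangle=\int_0^1\langle\Phi(t)\hat x(t),\hat x(t)\rangle\,dt.
\]
The map $T_n$ preserves order. The vector $T_n(\Phi)x$ consists of the Fourier coefficients of $\Phi\hat x$ with indices $0,\dots,n-1$.

Let $V=(\zeta_\nu^k)_{0\leq k<r,\,1\leq\nu\leq r}$ be the Vandermonde matrix, which is invertible. Let $\Delta(t)$ be the diagonal matrix with entries $e^{2\pi i\tau_\nu t/r}$. Let $\CC$ be the companion matrix
\[
\CC(y_0,\dots,y_{r-1})=\Big(y_1,\dots,y_{r-1},-\sum_{k<r}p_ky_k\Big).
\]
Its singular values are known \cite{Kit}; we repeat the short calculation.

\begin{lem}\label{symbol}
For $\Lambda_n$ we have $K=T_n(\Phi)$, where
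\[
\Phi(t)=r^{-1}\Delta(t)^*V^*V\Delta(t),\qquad0<t<1.
\]
In particular $\|K\|$ and $\|X\|$ are bounded independently of $n$. Moreover $V\Delta(1)=\CC V$, so the limits of the periodic function $\Phi$ at $0$ from the right and from the left are
\[
\Phi_+=r^{-1}V^*V,\qquad\Phi_-=r^{-1}V^*\CC^*\CC V.
\]
The extreme eigenvalues of $\CC^*\CC$ are $\sigma$ and $1/\sigma$, where $\sigma\geq1$ is determined by $(1+\sigma)/(2\sqrt\sigma)=\mu_*$.
\end{lem}

\begin{proof}
For $0<t<1$ and $0\leq k<r$, the value of $\U x$ at $(t+k)/r$ is the $k$-th entry of $V\Delta(t)\hat x(t)$. This gives $K=T_n(\Phi)$. The entries of both $V\Delta(1)$ and $\CC V$ are $\zeta_\nu^{k+1}$.

We have $|p_0|=1$ and
\[
\|\CC y\|^2=\|y\|^2-|y_0|^2+\Big|\sum_{k<r}p_ky_k\Big|^2.
\]
Hence $\CC^*\CC-I$ has rank at most two and trace $4(\mu_*^2-1)$, while $\det\CC^*\CC=1$. Apart from $r-2$ eigenvalues equal to one, $\CC^*\CC$ therefore has eigenvalues $\sigma$ and $1/\sigma$ with $\sigma+1/\sigma+2=4\mu_*^2$.
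\end{proof}

\section{Proofs}

\textbf{Proof of Theorem \ref{upper}.}
Insert the bound of Lemma \ref{absnorm} into Lemma \ref{sparsify}. The estimate for $\eta$ follows from Lemma \ref{loss}.\qed

\medskip
\textbf{Proof of Theorem \ref{lower}.}
Let $c_1$, $\beta$, $\Omega$ and $Y$ be as in Lemma \ref{test}. Put
\[
\alpha=\beta/20,\qquad N=\lfloor m^{1+2\alpha}\rfloor.
\]
We take $\eps_0\leq2^{-14}$ small and $m_0$ large in terms of $\kappa$ and $\gamma$. Assume that $G$ has the property stated in Lemma \ref{generic}, and let $\mu(F_{W,G})\leq1+\eps$.

If $\#W>N$, then $\#W\geq m^{1+2\alpha}\geq\eps^{-1}m\log^2m$, and we are done. Let therefore $\#W\leq N$, and rescale $W$ as in Lemma \ref{generic}. We split $K^{1/2}WK^{1/2}-I$ into the spectral part in $[-64\sqrt\eps,64\sqrt\eps]$ and the rest. This gives Hermitian matrices $E$ and $E'$ with
\[
W=X+E+E',\qquad\|E\|\leq64\kappa\sqrt\eps,\qquad k_0:=\operatorname{rank}E'\leq m^{3\alpha}.
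\]
In particular $\|X+E\|\leq2\kappa$. The norm of $E'$ may be very large, so we first remove some indices.

(1.) Let $d=m^{3\alpha}$. We remove every index $j$ for which the $j$-th row of $W$ has more than $d$ nonzero entries. There are at most $m^{1-\alpha}$ of these.

Among the other indices we remove those with $W_{jj}>2\kappa$. There are at most $k_0d$ of these. Otherwise we could choose $k_0+1$ of them greedily so that the corresponding submatrix of $W$ is diagonal. Some unit vector $x$ supported on these indices would satisfy $E'x=0$, and we would get the contradiction
\[
2\kappa<\langle Wx,x\rangle=\langle(X+E)x,x\rangle\leq2\kappa.
\]

Let $J$ be the set of remaining indices. At most $2m^{1-\alpha}$ indices have been removed. We write $Z_J$ for the submatrix of $Z$ on $J\times J$. Since $W$ is positive definite, all entries of $W_J$ have modulus at most $2\kappa$. Hence $\|W_J\|\leq2\kappa d$ and $\|E'_J\|\leq4\kappa d$. It follows that
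\begin{equation}\label{lowrank}
|E'_J|_2\leq4\kappa d\sqrt{k_0}\leq m^{5\alpha}=m^{\beta/4}.
\end{equation}

(2.) Let $\Omega'=\Omega\cap(J\times J)$. We pair each of the three terms of $W$ with $Y$ on $\Omega'$. By Lemma \ref{absnorm},
\[
\sum_{\Omega\setminus\Omega'}|X_{jk}|\leq2\|\abs X\|\sqrt{m\cdot2m^{1-\alpha}}\leq m,
\]
so that $\sum_{\Omega'}X_{jk}Y_{jk}\geq c_1m\log m-m$. Next,
\[
\Big|\sum_{\Omega'}E_{jk}Y_{jk}\Big|\leq\|E\|\,\|Y\|_{\tr}\leq64C\kappa\sqrt\eps\,m\log m.
\]
Finally, $\Omega$ has at most $2m^{2-\beta}$ elements, so \eqref{lowrank} gives
\[
\Big|\sum_{\Omega'}E'_{jk}Y_{jk}\Big|\leq m^{\beta/4}\sqrt{2m^{2-\beta}}\leq m.
\]
Since $|Y_{jk}|\leq1$, we conclude for small $\eps_0$ and large $m_0$ that
\begin{equation}\label{mass}
\sum_{\Omega'}|W_{jk}|\geq\frac{c_1}2\,m\log m.
\end{equation}

(3.) We have $|E|_2^2\leq m\|E\|^2$ and $m\eps\geq m^{1-\alpha}$. By Lemma \ref{test} and \eqref{lowrank},
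\begin{equation}\label{energy}
\sum_{\Omega'}|W_{jk}|^2\leq3\big(m^{1-\beta/2}+64^2\kappa^2m\eps+m^{\beta/2}\big)\leq C'\kappa^2m\eps.
\end{equation}
By the Cauchy--Schwarz inequality, the square of the sum in \eqref{mass} is at most $\#W$ times the sum in \eqref{energy}. This proves \eqref{count}.

The last assertion of the theorem follows because $\mu(F_{W,G})\leq L(W)$ for $G\subset U$.\qed

\medskip
\textbf{Proof of Theorem \ref{plateau}.}
We use the notation of Lemma \ref{symbol}. All constants are independent of $n$ and $W$. By Lemma \ref{loss}, the loss is a continuous, strictly increasing function of $b/a$, and it equals $\mu_*$ for $b/a=\sigma$.

(1.) We replace $\Phi$ by a continuous symbol. For $0\leq t\leq1$ let
\begin{align*}
\Theta(t)&=(1-t)(\CC^*\CC)^{1/2}+t(\CC\CC^*)^{-1/2},\\
\Psi(t)&=r^{-1}\Delta(t)^*V^*\Theta(t)V\Delta(t).
\end{align*}
The spectrum of $\Theta(t)$ lies in $[\sigma^{-1/2},\sigma^{1/2}]$, so that
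\[
\sigma^{-1/2}\Phi\leq\Psi\leq\sigma^{1/2}\Phi.
\]
Since $V\Delta(1)=\CC V$ and $\CC^*(\CC\CC^*)^{-1/2}\CC=(\CC^*\CC)^{1/2}$, we have $\Psi(1)=\Psi(0)$.

Fix $0<\theta<1$. By Fej\'er's theorem there is a Hermitian trigonometric polynomial $\Psi'$ with $(1-\theta)\Psi\leq\Psi'\leq(1+\theta)\Psi$. The matrices $K'=T_n(\Psi')$ have bounded bandwidth, and their spectra lie in a fixed compact interval of $(0,\infty)$.

As in \cite{DMS}, we choose a real polynomial $h$ with $|xh(x)-1|\leq\theta$ on this interval, and put $W=h(K')$. The bandwidth of $W$ is bounded independently of $n$, and
\[
\frac{1-\theta}{1+\theta}\,\sigma^{-1/2}X\leq W\leq\frac{1+\theta}{1-\theta}\,\sigma^{1/2}X.
\]
For small $\theta$ this gives $L(W)\leq\mu_*+\eps$.

(2.) Let $L(W)\leq\mu_*-\eps$. After rescaling, $X\leq W\leq\sigma'X$ with a constant $\sigma'<\sigma$. In particular $\|W\|$ is bounded.

Choose a unit vector $y\in\mathbb C^r$ such that $(V^*)^{-1}y$ is an eigenvector of $\CC^*\CC$ for $\sigma$. Then
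\begin{equation}\label{jump}
\langle\Phi_+^{-1}y,y\rangle=\sigma\langle\Phi_-^{-1}y,y\rangle>0.
\end{equation}
For $x\in\mathbb C^r$ let $x^t=n^{-1/2}(e^{-2\pi ilt}x)_{0\leq l<n}$. Let $\mathcal F_n$ be the Fej\'er kernel. It has integral one over a period, and $\mathcal F_n(s)\leq1/(4ns^2)$ for $|s|\leq1/2$.

The function $\Phi$ is bounded and Lipschitz on $(0,1)$. With $x_\pm=\Phi_\pm^{-1}y$ and $0<t\leq1/2$ we therefore have
\begin{align*}
\|Kx_\pm^{\pm t}-y^{\pm t}\|^2&\leq\int_{-1/2}^{1/2}\|(\Phi(\pm t+s)-\Phi_\pm)x_\pm\|^2\mathcal F_n(s)\,ds\\
&\leq C\Big(t^2+\frac1{nt}\Big),
\end{align*}
where we have split the integral at $|s|=t$. Since $\|X\|$ is bounded,
\begin{equation}\label{szego}
\langle Xy^{\pm t},y^{\pm t}\rangle=\langle\Phi_\pm^{-1}y,y\rangle+O\big(t+(nt)^{-1/2}\big).
\end{equation}

Consider the real trigonometric polynomial
\[
w(t)=\langle Wy^t,y^t\rangle=\sum_lw_le^{2\pi ilt}.
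\]
It satisfies $|w|\leq\|W\|$ and $\sum_l|w_l|\leq|W|_1/n$, and its degree is at most the bandwidth $R_W$ of $W$. By \eqref{jump}, \eqref{szego} and $X\leq W\leq\sigma'X$, there are constants $c_2>0$ and $T\geq2$ such that
\begin{equation}\label{odd}
w(t)-w(-t)\geq c_2\qquad\text{for }T/n\leq t\leq1/T.
\end{equation}

Let $n\geq T^4$. We apply \eqref{odd} with $t=T/n$ and use Bernstein's inequality. This gives $c_2\leq4\pi R_W\|W\|T/n$, which is the bound for the bandwidth.

For the number of entries we integrate \eqref{odd} against $dt/t$. The integral of $\sin(x)/x$ over any subinterval of $(0,\infty)$ has modulus at most $2$. Hence
\[
c_2\log\frac n{T^2}\leq\int_{T/n}^{1/T}\frac{w(t)-w(-t)}t\,dt\leq4\sum_l|w_l|\leq\frac4n|W|_1.
\]
On the other hand $|W|_2^2\leq m\|W\|^2$. Consequently
\[
\#W\geq|W|_1^2/|W|_2^2\geq c\,m\log^2m.
\]
This completes the proof.\qed

\section{Comparison with generalized sampling}\label{comparison}
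We begin with three families for which $B/A$ is bounded and \eqref{irr} holds for large $m$. For each of them, Theorems \ref{upper} and \ref{lower} show that the least number of entries of a weight with loss at most $1+\eps$ has the exact order $\eps^{-1}m\log^2m$ in the range $m^{-\alpha}\leq\eps\leq\eps_0$.

\medskip
\textit{Random jitter.} Let $\lambda_j=j+\xi_j$, where the $\xi_j$ are independent and have a common nondegenerate distribution on $[-\delta,\delta]$, with $\delta<1/4$. By Kadec's theorem \cite[Chapter 1]{You}, $B/A$ is bounded in terms of $\delta$. Furthermore $\I(\Lambda)\geq\frac23Z$, where
\[
Z=\sum_{j\neq k}\frac{\sin^2\pi(\xi_j-\xi_k)}{|j-k|}.
\]
The mean of $Z$ is asymptotic to $2vm\log m$ with $v=\mathbb E\sin^2\pi(\xi_1-\xi_2)>0$. Changing one $\xi_j$ changes $Z$ by at most $4(1+\log m)$. By the bounded differences inequality, \eqref{irr} holds with $\gamma=v/2$ and with probability at least $1-e^{-cm}$ for large $m$.

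\medskip
\textit{Periodic frequencies.} For the sets \eqref{periodic}, $B/A$ is bounded by Lemma \ref{symbol}. If $\mu_*>1$, some difference $\tau_\nu-\tau_{\nu'}$ is not an integer. The pairs $(\tau_\nu+rl,\tau_{\nu'}+rl')$ alone then contribute a positive multiple of $n\log n$ to $\I(\Lambda_n)$.

\medskip
\textit{Undersampled grids.} Let $\lambda_j=hj$, where $h>1$ is not an integer. Parseval's identity gives $B/A\leq\lceil h\rceil/\lfloor h\rfloor\leq2$. Condition \eqref{irr} follows from
\[
\sin^2\pi hn+\sin^2\pi h(n+1)\geq\tfrac12\sin^2\pi h.
\]

\medskip
We return to the example of the introduction, now with $\lambda_j=j+(-1)^j\delta$ and $0<\delta<1/2$. Here $r=2$ and $|p_1|=2\sin\pi\delta$, so that
\[
\mu_*=\sqrt{1+\sin^2\pi\delta}.
\]
The optimal bounds of the infinite family are $1\pm\sin\pi\delta$, see \cite[Corollary 4.4]{VS}. By Lemma \ref{loss}, the loss of generalized sampling therefore tends to $1/\cos\pi\delta$. Table \ref{tab} compares the three regimes.

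\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\rule[-2mm]{0mm}{6mm} & $\delta=\frac18$ & $\delta=\frac14$ & $\delta=\frac38$\\ \hline\hline
\rule[-2mm]{0mm}{6mm}generalized sampling & $1.082$ & $1.414$ & $2.613$\\ \hline
\rule[-2mm]{0mm}{6mm}$N/m\to\infty$, $N=o(m\log^2m)$ & $1.071$ & $1.225$ & $1.361$\\ \hline
\rule[-2mm]{0mm}{6mm}$N/(m\log^2m)\to\infty$ & $1$ & $1$ & $1$\\ \hline
\end{tabular}
\medskip
\caption{Limiting loss of generalized sampling and of the best weights with $N$ entries, for $\lambda_j=j+(-1)^j\delta$.}
\label{tab}
\end{table}

For longer periods the value $\mu_*$ can be arbitrarily large. If $\tau_1,\dots,\tau_r$ approach a common point, then $|p_k|\to\binom rk$, and hence
\[
\mu_*^2\to\frac12+\frac14\binom{2r}r.
\]

Finally, Theorem \ref{upper} does not extend to arbitrary sampling vectors. In the following example, weights with $o(m^2)$ entries gain asymptotically nothing over generalized sampling.

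\begin{lem}
For every $\kappa>1$ and every even $m$ there are unit vectors $u_1,\dots,u_m$ with $B/A=\kappa$ such that, for every weight $W$, the numbers $a$ and $b$ of Lemma \ref{loss} satisfy
\[
\frac ab\leq\frac1\kappa+\frac{\sqrt{8\,\#W}}m.
\]
In particular, for fixed $\kappa$, $\#W=o(m^2)$ implies $L(W)\geq L(I)-o(1)$.
\end{lem}

\begin{proof}
Let $m=2n$ and $\rho=(\kappa-1)/(\kappa+1)$. Let $O$ be the unitary Fourier matrix of size $n$, and choose vectors with Gram matrix
\[
K=I+\rho Z,\qquad Z=\begin{pmatrix}0&O\\O^*&0\end{pmatrix}.
\]
The eigenvalues of $Z$ are $\pm1$, each with multiplicity $n$. We take traces in $aX\leq W\leq bX$ over the two eigenspaces. The entries of $Z$ have modulus at most $n^{-1/2}$, and $\|W\|\leq b/(1-\rho)$. Hence
\[
\frac{an}{1-\rho}-\frac{bn}{1+\rho}\leq-\tr(WZ)\leq\frac{|W|_1}{\sqrt n}\leq\sqrt{2\,\#W}\,\frac b{1-\rho}.
\]
This is the stated inequality. The last assertion follows from Lemma \ref{loss}.
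\end{proof}

\end{document}
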